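\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsfonts,amsmath}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large \bf Complexity of Dynamic Processes}

\vspace{5pt}
{\Large \bf for Monotone Market Equilibrium Problems}

\vspace{5pt}
{\Large \bf with Local Information}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}
\hrule
\vspace{10pt}

{\bf Abstract:} We consider Konnov's quasi-variational inequality model of a
market whose feasible transactions are disclosed only at the current state.
A convergent process with this information was known for prices that form the
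gradient of a convex function. We construct a process for arbitrary monotone
set-valued prices. It finds an $\varepsilon$-equilibrium after
$\exp(O(1/\varepsilon))$ local inquiries, for any numbers of agents and
commodities. We prove that this order is optimal: every process, deterministic
or randomized, needs $\exp(\Omega(1/\varepsilon))$ inquiries, even for two
agents with linear prices. For processes that visit only feasible states,
$O(\varepsilon^{-3})$ commodities suffice for this lower bound. A
dimension-free upper bound persists for pseudo-monotone Lipschitz prices.

\vspace{10pt}
\hrule
\vspace{10pt}

{\em MS Classification:} 91B50, 91B55, 49J40, 65K15, 90C60

\section{Introduction}

Quasi-variational inequalities (QVIs) describe equilibria of systems whose
feasible sets move with the state \cite{CP82}. Their existence theory requires
little more than continuity and compactness, whereas solution methods require
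much more. Known convergence results use, for example, strong monotonicity
together with slow variation of the feasible set \cite{NS11}, or an explicit
description of the constraints with additional structure \cite{FKS14,JSS26}.

Konnov \cite{Kon20} proposed a market model in which no such description is
available. The agents know which transactions are feasible at the current
state, but the set of all feasible states is unknown. The equilibrium concept
must then be justified by a process that reaches it on this information alone.
For moving feasible sets, \cite{Kon20} gives such a process when the prices
form the gradient of a smooth convex function. That function decreases along
the trajectory, and the convergence proof rests on this fact.

Integrability of prices is a strong requirement. It fails as soon as the cross
effects between two commodities, or between two agents, are not symmetric. In
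the theory of variational inequalities (VIs) it is usually replaced with
monotonicity, and when the feasible set is known the complexity remains
polynomial. Two questions therefore arise. Can a market with monotone prices be
equilibrated on local information? If so, how long does this take?

We answer both questions. Let $N(\varepsilon)$ be the least number of local
inquiries with which some process finds an $\varepsilon$-equilibrium of every
monotone market, of any dimension. The main result, contained in Theorems
\ref{thm:1} and \ref{thm:2}, is that
\begin{equation}\label{eq:main}
\ln N(\varepsilon)=\Theta(1/\varepsilon)\quad\mbox{as }\varepsilon\to0 .
\end{equation}
The upper bound allows set-valued prices and places no restriction on how fast
the feasible sets move. The lower bound holds for two agents, a publicly known
linear price mapping and Lipschitz continuous feasible sets. For comparison,
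$O(\varepsilon^{-2})$ inquiries suffice for smooth integrable prices. Thus
local information and non-integrability, each of which has a polynomial cost,
together have an exponential one. In particular, no process that stays feasible
can be polynomial in $1/\varepsilon$ and the number of commodities.

The paper is organized as follows. Section \ref{sc:2} collects known facts, and
Section \ref{sc:3} describes the model and its information scheme. Section
\ref{sc:4} contains the key estimate for nested convex sets. The process for
monotone prices is given in Section \ref{sc:5} and the lower bounds in Section
\ref{sc:6}. Section \ref{sc:7} treats other classes of prices. In Section
\ref{sc:8} we compare the results with earlier work and indicate the origin of
the tools. Section \ref{sc:9} concludes.

\section{Basic Preliminaries}\label{sc:2}

All norms are Euclidean. We abbreviate upper and lower semicontinuous to u.s.c.
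and l.s.c.

\begin{definition}\label{def:1}
{\em A set-valued mapping $P$ is called

(a) {\em monotone} on $X$ if $\ip{p-p'}{x-x'}\ge0$,

(b) {\em pseudo-monotone} on $X$ if $\ip{p'}{x-x'}\ge0$ implies
$\ip{p}{x-x'}\ge0$,

\noindent for all $x,x'\in X$, $p\in P(x)$ and $p'\in P(x')$.}
\end{definition}

Let $C$ be a nonempty closed convex set and $\pi_C$ the projection onto it. The
mappings $\pi_C$, $I-\pi_C$ and $2\pi_C-I$ are non-expansive. A point $x\in C$
equals $\pi_C(u)$ if and only if
\begin{equation}\label{eq:proj}
\ip{x-u}{y-x}\ge0\quad\forall y\in C .
\end{equation}
If $z,y\in C$, $\|z-y\|\le1$ and $\delta\in(0,1]$, then the point
$z+\delta(y-z)$ shows that
\begin{equation}\label{eq:desc}
\ip{z-a}{z-y}\ge\delta\ \Longrightarrow\ \dist^2(a,C)\le\|z-a\|^2-\delta^2 .
\end{equation}

The next facts are classical; see \cite[Theorem 9.9]{Aub98} for (a) and
\cite{BC17} for (b), which is Minty's theorem.

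\begin{proposition}\label{pro:1}
Let $P$ be u.s.c. on $\R^d$ with nonempty convex compact values.

(a) For each nonempty convex compact $C$ there exist $x^*\in C$ and
$p^*\in P(x^*)$ such that $\ip{p^*}{y-x^*}\ge0$ for all $y\in C$.

(b) If $P$ is monotone, then $J=(I+P)^{-1}$ is single-valued and defined on
$\R^d$, and $S=2J-I$ is non-expansive.
\end{proposition}

We need Hilbert's inequality \cite{MV74}. Its vector form follows from the
scalar one by summing over coordinates and applying the Cauchy--Schwarz
inequality.

\begin{proposition}\label{pro:2}
For any vectors $\xi_t,\eta_t$, $t=1,\dots,M$,
$$
\Big|\sum_{s\ne t}\frac{\ip{\eta_t}{\xi_s}}{t-s}\Big|
\le\pi\Big(\sum_t\|\eta_t\|^2\Big)^{1/2}\Big(\sum_t\|\xi_t\|^2\Big)^{1/2}.
$$
\end{proposition}

The last two facts are the Johnson--Lindenstrauss lemma \cite{JL84} and a
theorem of Benyamini and Sternfeld \cite{BS83}.

\begin{proposition}\label{pro:3}
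For any set of $M\ge2$ vectors of norm at most $1$ and any $\alpha\in(0,1/2)$,
there is a linear mapping $Q$ into a space of dimension $O(\alpha^{-2}\ln M)$
such that $|\ip{Qb}{Qb'}-\ip{b}{b'}|\le\alpha$ for all $b,b'$ in this set.
\end{proposition}

\begin{proposition}\label{pro:4}
The closed unit ball $B$ of $\ell_2$ admits a Lipschitz mapping $g:B\to B$ with
$\inf_{z\in B}\|z-g(z)\|>0$.
\end{proposition}

\section{The market model and its information scheme}\label{sc:3}

We follow \cite{Kon20}. There are $m$ agents and $n$ commodities. A state is a
vector $x=(x^1,\dots,x^m)\in\R^{nm}$ of transaction volumes. At this state the
$i$-th agent has a feasible transaction set $Y_i(x)$, which lies in a total set
$\tilde Y_i$, and a price set $P_i(x)$. Put $P(x)=\prod_iP_i(x)$ and
$$
D(x)=\Big\{y\in\prod_iY_i(x)\ \Big|\ \sum_iy^i=0\Big\},\quad
\tilde D=\Big\{y\in\prod_i\tilde Y_i\ \Big|\ \sum_iy^i=0\Big\}.
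$$
A {\em market equilibrium} is a point $\bar x\in D(\bar x)$ such that
\begin{equation}\label{eq:qvi}
\exists\bar p\in P(\bar x),\quad\ip{\bar p}{y-\bar x}\ge0
\quad\forall y\in D(\bar x).
\end{equation}
Adding one and the same vector to the prices of all the agents does not change
this problem, so we do not prescribe the signs of prices. We use the following
assumptions.

\medskip
{\bf (A1)} {\em The sets $\tilde Y_i$ are convex and compact, and $\tilde D$ is
nonempty with diameter at most $R$. For $x\in\tilde D$ the sets $Y_i(x)$ are
convex and compact, and $x^i\in Y_i(x)\subseteq\tilde Y_i$.}

{\bf (A2)} {\em The mapping $P$ is u.s.c. on $\R^{nm}$ with nonempty convex
compact values, and $\|p\|\le G$ whenever $p\in P(x)$ and
$\dist(x,\tilde D)\le R$.}

{\bf (A3)} {\em The mapping $P$ is monotone on $\R^{nm}$.}
\medskip

Both price mappings used in \cite[Section 6]{Kon20} satisfy {\bf (A2)} and
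{\bf (A3)}, since they are subdifferentials of convex Lipschitz functions on
$\R^{nm}$.

\begin{definition}\label{def:2}
{\em Let $\varepsilon\in(0,1]$. A point $x\in\tilde D$ is an
{\em $\varepsilon$-equilibrium} if there exist $x'$ and $p\in P(x')$ such that
$$
\|x'-x\|\le\varepsilon R,\qquad
\ip{p}{x-y}\le\varepsilon GR\quad\forall y\in D(x).
$$}
\end{definition}

The point $x'$ serves to accommodate discontinuous prices. If $P$ is
single-valued with Lipschitz constant at most $G/R$, we may take $x'=x$ after
doubling $\varepsilon$. By the next property, a process that finds
$\varepsilon$-equilibria yields a convergent process when it is restarted with
decreasing tolerances.

\begin{proposition}\label{pro:5}
Suppose that {\bf (A1)}--{\bf (A2)} hold and $D$ is l.s.c. on $\tilde D$. If
$x_s$ is an $\varepsilon_s$-equilibrium and $\varepsilon_s\to0$, then $\{x_s\}$
has limit points and all of them solve QVI (\ref{eq:qvi}).
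\end{proposition}
{\bf Proof.} The points $x_s$ and their prices $p_s$ are bounded. If
$x_s\to\bar x$ and $p_s\to\bar p$ along a subsequence, then
$\bar x\in D(\bar x)$ and $\bar p\in P(\bar x)$. Each $y\in D(\bar x)$ is a
limit of points $y_s\in D(x_s)$, and we pass to the limit in
$\ip{p_s}{x_s-y_s}\le\varepsilon_sGR$. \QED

A {\em process} is given $\varepsilon$, $G$, $R$, an initial state
$x^0\in\tilde D$ and unrestricted access to $P$. It learns about the feasible
sets through {\em inquiries}. In an inquiry it names a point $x$ and receives
$D(x)$ if $x\in\tilde D$, or a refusal otherwise. Finally it names its output.
A process may use randomization and unlimited computation. It is
{\em feasible} if, on every market of the class considered, all the points it
names belong to $\tilde D$ with probability one. We define $N(\varepsilon)$ as
the least $N$ such that some process finds an $\varepsilon$-equilibrium of every
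market satisfying {\bf (A1)}--{\bf (A3)} with at most $N$ inquiries and with
probability at least $1/2$.

The processes constructed below are deterministic and feasible. Like that of
\cite{Kon20}, they use only one solution of a linear problem over $D(x)$ per
inquiry.

All our examples have the following form. Take a convex compact set
$K\subset\R^n$, convex compact sets $E(z)$ with $z\in E(z)\subseteq K$, and a
mapping $f:\R^n\to\R^n$. The market $\mathcal M(K,E,f)$ has two agents and
$$
\tilde Y_1=-\tilde Y_2=K,\quad Y_1(x)=-Y_2(x)=E(x^1),\quad
P(x)=\{(f(x^1),0)\}.
$$
Its feasible states are $x=(z,-z)$ with $z\in K$. The set $D(x)$ consists of
the points $y=(w,-w)$ with $w\in E(z)$, and $\ip{p}{x-y}=\ip{f(z)}{z-w}$ for
$p\in P(x)$.

The process of \cite{Kon20} always moves from $x$ to a point of $D(x)$. No
process of this kind can handle all monotone prices. Indeed, let $K$ be the
unit disk of the complex plane, let $f(z)=\mathrm{i}z$, and let $E(z)$ be the
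segment from $z$ to $w(z)=e^{-\mathrm{i}\pi/3}z/\max\{|z|,1/2\}$. If
$|z|\ge1/2$, both ends of $E(z)$ have component at least $1/2$ along $z/|z|$.
Hence the trajectory never leaves the annulus $|z|\ge1/2$, where
$\ip{f(z)}{z-w(z)}=|z|\sqrt3/2\ge\sqrt3/4$. For this reason our processes
remember earlier offers and mix them. The mixtures are feasible because
$\tilde D$ is convex.

\section{An estimate for nested convex sets}\label{sc:4}

The known part of $\tilde D$ grows as inquiries are made. Without a potential,
we need another way to bound the number of substantial changes that this growth
can cause in the solution of an auxiliary problem. The following estimate does
so.

\begin{proposition}\label{pro:6}
Let $C_1\subseteq\dots\subseteq C_M$ be nonempty closed convex sets, and let
$\rho,\gamma>0$. Suppose that $\|u_t-a\|\le\rho$ for all $t$, and that the
points $x_t=\pi_{C_t}(u_t)$ and $q_t=x_t-u_t$ satisfy
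$$
\ip{q_t-q_s}{x_t-x_s}\ge\gamma\quad\mbox{for all }s\ne t .
$$
Then
$$
M\le\Big(1+\frac{\dist^2(a,C_1)}{\rho^2}\Big)
\exp\Big(1+\frac{41\rho^2}{\gamma}\Big).
$$
\end{proposition}
{\bf Proof.} Put $d_t=\dist^2(a,C_t)$ and group the indices according to the
value of $\lfloor d_t/\rho^2\rfloor$. There are at most $1+d_1/\rho^2$ groups,
so it suffices to prove that $M\le\exp(1+41\rho^2/\gamma)$ when all the indices
form one group.

Set $z_t=\pi_{C_t}(a)$, $\bar x=z_M$ and $\bar q=\bar x-a$. Then
$$
2\ip{\bar q}{z_t-\bar x}+\|z_t-\bar x\|^2=d_t-d_M\le\rho^2 .
$$
By (\ref{eq:proj}) both terms on the left are non-negative, so each is at most
$\rho^2$. Non-expansiveness gives $\|x_t-z_t\|\le\rho$ and
$\|q_t-(z_t-a)\|\le\rho$. Hence the vectors $\xi_t=x_t-\bar x$ and
$\eta_t=q_t-\bar q$ have norm at most $2\rho$. Since
$\ip{q_t}{x_t-z_t}\le0$ by (\ref{eq:proj}), we also have
$$
\ip{\bar q}{x_t-z_t}\le-\ip{\eta_t}{x_t-z_t}\le2\rho^2 .
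$$
Therefore $0\le2\ip{\bar q}{\xi_t}\le5\rho^2$, and the numbers
$c_t=\ip{2\bar q+\eta_t}{\xi_t}$ satisfy $|c_t|\le9\rho^2$.

Let $s<t$. Then $x_s\in C_t$, so $\ip{q_t}{x_s-x_t}\ge0$. Adding twice this
inequality to the hypothesis, we obtain
$$
\gamma\le\ip{q_t+q_s}{x_s-x_t}
=\big(c_s+\ip{\eta_t}{\xi_s}\big)-\big(c_t+\ip{\eta_s}{\xi_t}\big).
$$
Divide by $t-s$ and sum over $s<t$. Applying Proposition \ref{pro:2} to each of
the two resulting sums gives
$$
\gamma\sum_{l=1}^{M-1}\frac{M-l}{l}
\le\sum_{s\ne t}\frac{c_s}{t-s}+\sum_{s\ne t}\frac{\ip{\eta_t}{\xi_s}}{t-s}
\le\pi M(9\rho^2+4\rho^2).
$$
The left-hand side is at least $\gamma M(\ln M-1)$, and $13\pi<41$. \QED

The exponent involves only the radius $\rho$, and not the sizes of $\tilde D$
or of the prices. This allows us to use the estimate at many scales without
losing a logarithm in (\ref{eq:main}).

\section{A dynamic process for monotone prices}\label{sc:5}

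In this section {\bf (A1)}--{\bf (A3)} hold. We choose the units of volumes and
prices so that $R=G=1$. Let $J$ and $S$ be as in Proposition \ref{pro:1}. For a
polytope $C$ with $x^0\in C\subseteq\tilde D$ and a point $u$, define
\begin{equation}\label{eq:xq}
x=\pi_C(u),\quad q=x-u,\quad x'=J(x+q),\quad p=x+q-x'\in P(x').
\end{equation}
Thus $q$ is a price vector that supports $x$ on $C$, and $p$ is a price vector
of the agents at $x'$. The discrepancy is measured by
\begin{equation}\label{eq:F}
F_C(u)=u-S(x+q)=2(x-x')=2(p-q).
\end{equation}
The mapping $F_C=I-S\circ(2\pi_C-I)$ is monotone, since $S\circ(2\pi_C-I)$ is
non-expansive. Set
$$
k=\lceil\log_2(80/\varepsilon)\rceil,\qquad r_i=2^{2-i},\qquad
\mu_i=\varepsilon\,2^{i/2}/20,\qquad i=1,\dots,k .
$$
Since $\sum_{i\ge1}2^{-i/2}=\sqrt2+1$, we have
\begin{equation}\label{eq:par}
\sum_i\mu_ir_i\le\frac{\varepsilon}{2},\qquad
\sum_i\frac1{\mu_i}\le\frac{49}{\varepsilon},\qquad
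r_k\le\frac{\varepsilon}{20}<r_{k-1}.
\end{equation}
Given {\em reference points} $a^1,\dots,a^i$, consider the equation
\begin{equation}\label{eq:aux}
F_C(u)+\sum_{j=1}^i\mu_j(u-a^j)=0 .
\end{equation}
It can be written as
\begin{equation}\label{eq:fix}
\Big(1+\sum_{j\le i}\mu_j\Big)u=S(x+q)+\sum_{j\le i}\mu_ja^j .
\end{equation}
This is a fixed point problem for a contraction. It has a unique solution, and
finding it requires no inquiries.

The process stores its reference points as the labels of a rooted tree with
levels $1,\dots,k$.

\medskip
\noindent{\bf Method (RPM).}

{\em Initialization:} Set $C=\{x^0\}$. The tree consists of its root, which has
level $1$ and label $a^1=x^0$.

{\em Step 0:} Go to the root and set $i=1$.

{\em Step 1:} Let $a^1,\dots,a^i$ be the labels on the path from the root to the
current node. Find the solution $u^i$ of (\ref{eq:aux}). If $i=k$, go to Step 3.

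{\em Step 2:} If the current node has a child whose label is within distance
$r_{i+1}$ of $u^i$, move to the oldest such child. Otherwise create a child with
label $u^i$ and move to it. Set $i=i+1$ and go to Step 1.

{\em Step 3:} Compute $x$ and $p$ from (\ref{eq:xq}) with $u=u^k$. Make an
inquiry at $x$ and find a minimizer $y$ of $\ip{p}{\cdot}$ over $D(x)$. If
$\ip{p}{x-y}\le\varepsilon$, output $x$ and stop. Otherwise replace $C$ with
$\conv(C\cup\{y\})$ and go to Step 0.
\medskip

A passage from Step 0 through Step 3 is called a {\em round}. Each round
contains one inquiry. The inclusion $C\subseteq\tilde D$ is preserved, so the
process is feasible.

\begin{proposition}\label{pro:7}
In every round $\|u^i-a^i\|\le r_i$ and $\|u^i-x^0\|\le4$ for all $i$. At Step
3 we have $\|x-x'\|=\|p-q\|\le\varepsilon/2$.
\end{proposition}
{\bf Proof.} Take $x^*,p^*$ from Proposition \ref{pro:1}(a) and set
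$u^0=x^*-p^*$. Then $\pi_C(u^0)=x^*$ and $J(x^*+p^*)=x^*$, so $F_C(u^0)=0$.
Also $\|u^0-a^1\|\le2=r_1$. Together with Step 2, this gives
$\|u^{i-1}-a^i\|\le r_i$ for all $i\ge1$.

The monotone mapping $u\mapsto F_C(u)+\sum_{j<i}\mu_j(u-a^j)$ vanishes at
$u^{i-1}$ and equals $\mu_i(a^i-u^i)$ at $u^i$. Hence
$\ip{a^i-u^i}{u^i-u^{i-1}}\ge0$, and so
$$
\|u^i-a^i\|^2+\|u^i-u^{i-1}\|^2\le\|u^{i-1}-a^i\|^2\le r_i^2 .
$$
It follows that $\|u^i-a^j\|\le r_j+\dots+r_i\le2r_j$ for $j\le i$. For $j=1$
this is $\|u^i-x^0\|\le4$. Finally, (\ref{eq:aux}) and (\ref{eq:par}) give
$\|F_C(u^k)\|\le2\sum_j\mu_jr_j\le\varepsilon$, and the last assertion follows
from (\ref{eq:F}). \QED

In particular, every label $a$ satisfies $\dist^2(a,C)\le16$ at all times. We
next bound the branching of the tree.

\begin{proposition}\label{pro:8}
A node of level $i<k$ has at most $(1+16/r_i^2)\exp(1+328/\mu_i)$ children.
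\end{proposition}
{\bf Proof.} Let $u_1,\dots,u_M$ be labels of its children in the order of
creation, and let $C_1\subseteq\dots\subseteq C_M$ be the polytopes at those
moments. These labels lie within distance $r_i$ of the label of the node, and
their mutual distances exceed $r_i/2$. Each $u_t$ solves (\ref{eq:fix}) with
$C=C_t$ and with the same reference points. Define $x_t,q_t$ as in Proposition
\ref{pro:6}, and let $\Delta$ denote the difference between two distinct
indices. Since $S$ is non-expansive,
$\|\Delta x+\Delta q\|\ge(1+\mu_i)\|\Delta u\|$. Since
$\Delta u=\Delta x-\Delta q$, we get
$$
4\ip{\Delta q}{\Delta x}=\|\Delta x+\Delta q\|^2-\|\Delta u\|^2
\ge2\mu_i\|\Delta u\|^2\ge\mu_ir_i^2/2 .
$$
It remains to apply Proposition \ref{pro:6} with $\rho=r_i$ and
$\gamma=\mu_ir_i^2/8$. \QED

\begin{proposition}\label{pro:9}
A node of level $k$ is visited in at most $256/\varepsilon^2$ rounds that do not
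stop the process.
\end{proposition}
{\bf Proof.} Let $a$ be its label and consider such a round. Since
$\|x-y\|\le1$, Proposition \ref{pro:7} gives $\ip{q}{x-y}>\varepsilon/2$. It
also gives $\|q\|=\dist(u^k,C)\le4$. The points $\hat x=\pi_C(a)$ and
$\hat q=\hat x-a$ are within distance $r_k$ of $x$ and $q$, respectively. Hence
$$
\ip{\hat q}{\hat x-y}
=\ip{q}{x-y}+\ip{q}{\hat x-x}+\ip{\hat q-q}{\hat x-y}
\ge\varepsilon/2-5r_k\ge\varepsilon/4 .
$$
By (\ref{eq:desc}), adding $y$ to $C$ reduces $\dist^2(a,C)$ by at least
$\varepsilon^2/16$. This quantity never increases and is at most $16$. \QED

\begin{theorem}\label{thm:1}
Suppose that {\bf (A1)}--{\bf (A3)} hold. Then method (RPM) finds an
$\varepsilon$-equilibrium after at most $\exp(c/\varepsilon)$ inquiries, where
$c$ is an absolute constant.
\end{theorem}
{\bf Proof.} By Proposition \ref{pro:7} and the stopping rule, the output is an
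$\varepsilon$-equilibrium. By Propositions \ref{pro:8} and \ref{pro:9} and by
(\ref{eq:par}), the number of rounds is at most
$$
1+\frac{256}{\varepsilon^2}\,e^k\Big(1+\frac{6400}{\varepsilon^2}\Big)^k
\exp\Big(\frac{328\cdot49}{\varepsilon}\Big).
$$
The logarithm of this number is
$O(\ln^2(2/\varepsilon))+O(1/\varepsilon)=O(1/\varepsilon)$. \QED

No continuity of $D$ was used here. If $D$ is l.s.c., restarts of (RPM) give, by
Proposition \ref{pro:5}, a sequence whose limit points are market equilibria.
Thus the convergence result of \cite{Kon20} is attainable without integrability
and without single-valuedness.

\section{Lower bounds}\label{sc:6}

We now show that no process can improve the order of the exponent in Theorem
\ref{thm:1}.

\begin{theorem}\label{thm:2}
Let $0<\varepsilon\le1/300$, $h=\lfloor1/(300\varepsilon)\rfloor$ and $T=2^h-1$.
Consider the two-agent markets that satisfy {\bf (A1)}--{\bf (A3)} with $R=6$
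and $G=8$, where $P$ is linear and $D$ is Lipschitz continuous in the Hausdorff
metric with constant $O(1/\varepsilon)$. Let a process make fewer than $T$
inquiries. Then:

(i) There is such a market on which the process fails, with probability one, to
output an $\varepsilon$-equilibrium.

(ii) If the process is feasible, this market can be chosen with
$O(\varepsilon^{-3})$ commodities.
\end{theorem}
{\bf Proof.} {\em Ordered transactions.} We construct a skew-symmetric matrix
$A$ with $\|A\|\le1$ and points $a_0,\dots,a_T$ such that
\begin{equation}\label{eq:ord}
\|a_t\|\le2,\qquad-\ip{Aa_s}{a_t}\ge\frac1{2h}\quad\mbox{for }s<t .
\end{equation}
Write $t\in\{0,\dots,T\}$ as a binary word $t_1\dots t_h$, with the leading
digit first. Take an orthonormal basis $\{e_\omega\}$ of $\R^T$ indexed by the
binary words of length less than $h$, and set
$$
u_t=\frac1{\sqrt h}\sum_{i:\,t_i=0}e_{t_1\dots t_{i-1}},\qquad
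v_t=\frac1{\sqrt h}\sum_{i:\,t_i=1}e_{t_1\dots t_{i-1}} .
$$
Then $\|u_t\|^2+\|v_t\|^2=1$. Only the first digit in which $s$ and $t$ differ
can contribute to $\ip{u_s}{v_t}$. Hence this product equals $1/h$ if $s<t$ and
$0$ otherwise. The vectors $(u_t,v_t)$ are linearly independent, because the
term $i=h$ gives each of them a coordinate that vanishes for all the others.

For (i), take $a_t=(u_t,v_t,\zeta_t)$, where the numbers $\zeta_t$ are
independent and uniformly distributed on $[0,1]$, and take
$A(u,v,\zeta)=(v,-u,0)$. For $s<t$ we get
$$
-\ip{Aa_s}{a_t}=\ip{u_s}{v_t}-\ip{v_s}{u_t}=1/h .
$$
For (ii), apply Proposition \ref{pro:3} to all the vectors $u_t,v_t$ with
$\alpha=1/(4h)$, and take $a_t=(Qu_t,Qv_t)$ and $A(u,v)=(v,-u)$. The dimension
is now $O(h^3)$. In both cases (\ref{eq:ord}) holds.

{\em The market.} Let $K_j=\conv\{a_0,\dots,a_j\}$. Set $\theta_0(z)=1$,
$\theta_j(z)=\min\{1,8h\dist(z,K_{j-1})\}$ for $j\ge1$, and
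\begin{equation}\label{eq:E}
E(z)=\conv\big(\{z\}\cup\{z+\theta_j(z)(a_{j+1}-z)\mid0\le j<T\}\big).
\end{equation}
Consider the market $\mathcal M(K_T,E,A)$. It satisfies
{\bf (A1)}--{\bf (A3)} with $R=6$ and $G=8$. Each point listed in (\ref{eq:E})
is a $(1+32h)$-Lipschitz function of $z\in K_T$, which gives the required
continuity of $D$. We identify a state $(z,-z)$ with $z$ and start from $a_0$.

{\em No point of $K_{T-1}$ is an $\varepsilon$-equilibrium.} Let
$z\in K_{T-1}$, and let $j$ be the least index with $\dist(z,K_j)<1/(8h)$. Then
$j<T$ and $\theta_j(z)=1$, so $a_{j+1}\in E(z)$. Using $\ip{Az}{z}=0$, comparing
$z$ with its projection onto $K_j$ and applying (\ref{eq:ord}), we get
$$
\ip{Az}{z-a_{j+1}}=-\ip{Az}{a_{j+1}}\ge\frac1{2h}-\frac2{8h}=\frac1{4h}.
$$
If $\|z'-z\|\le\varepsilon R$, then
$$
\ip{Az'}{z-a_{j+1}}\ge\frac1{4h}-24\varepsilon\ge51\varepsilon>\varepsilon GR .
$$

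{\em Each inquiry discloses at most one new transaction.} If $z\in K_l$, then
$\theta_j(z)=0$ for all $j>l$. Consequently,
\begin{equation}\label{eq:chain}
\mbox{for }z\in K_l\mbox{ the set }E(z)\mbox{ is determined by }
z,a_0,\dots,a_{l+1}.
\end{equation}
We claim that, with probability one, the point named after $l$ inquiries either
lies in $K_l$ or is infeasible.

In case (i), run the process with a modified source of answers, which refuses
the $i$-th inquiry unless the point named lies in $K_{i-1}$. By
(\ref{eq:chain}), the point named after $l$ inquiries depends only on
$\zeta_0,\dots,\zeta_l$ and on the random choices of the process. If this point
lies in $K_T$, its first $2T$ coordinates determine its barycentric coordinates
$\lambda_t$, and its last coordinate must equal $\sum_t\lambda_t\zeta_t$. When
$\lambda_t>0$ for some $t>l$, this equality has conditional probability zero.
So the point lies in $K_T\setminus K_l$ with probability zero. The modified run
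therefore coincides with the true run almost surely, and the claim follows. By
Fubini's theorem it remains true for some fixed $\zeta_0,\dots,\zeta_T$.

In case (ii), we use induction on $l$. Consider the truncated market obtained by
replacing $K_T$ with $K_l$ and keeping only the indices $j<l$ in (\ref{eq:E}).
It belongs to the same class and has the same prices and initial state. By the
induction hypothesis the first $l$ inquiries lie in $K_{l-1}$, and by
(\ref{eq:chain}) both markets answer them identically. Since the process is
feasible on the truncated market, the next point it names lies in $K_l$.

In both cases, the output after fewer than $T$ inquiries is infeasible or lies
in $K_{T-1}$. Hence it is not an $\varepsilon$-equilibrium. \QED

For $\varepsilon\le1/300$, Theorems \ref{thm:1} and \ref{thm:2} give
$$
2^{\lfloor1/(300\varepsilon)\rfloor}-1\le N(\varepsilon)\le\exp(c/\varepsilon),
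$$
which proves (\ref{eq:main}). In terms of the number of commodities, part (ii)
says that every feasible process needs $\exp(\Omega(n^{1/3}))$ inquiries to
reach an accuracy of order $n^{-1/3}$.

\section{Other classes of price mappings}\label{sc:7}

In this section the prices are single-valued, $P(x)=\{p(x)\}$, and we replace
{\bf (A3)} with the following assumption. Any Lipschitz price mapping satisfies
it once $G$ is large enough.

\medskip
{\bf (B)} {\em The mapping $p$ is Lipschitz continuous on $\tilde D$ with
constant at most $G/R$.}
\medskip

We again take $R=G=1$. Suppose first that $p$ is the gradient of a function
$\varphi$. If $y\in D(x)$ and $\ip{p(x)}{x-y}>\varepsilon$, the step to
$x+\varepsilon(y-x)$ reduces $\varphi$ by at least $\varepsilon^2/2$. Since
$\varphi$ varies by at most $1$ on $\tilde D$, this standard conditional
gradient process makes at most $1+2/\varepsilon^2$ inquiries.

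We now turn to pseudo-monotone prices, which correspond to the weak axiom of
revealed preference. Regularization does not preserve this property. Instead we
run the extragradient method \cite{Kor76} on the known polytope and revise its
trajectory only when a new offer contradicts one of its projections. Put
$\nu=\lceil48/\varepsilon^2\rceil$ and $\delta=\varepsilon^2/200$. The process
stores points $z_0,\dots,z_{2\nu}$ and
\begin{equation}\label{eq:w}
w_{2j+1}=z_{2j}-\tfrac12p(z_{2j}),\quad
w_{2j+2}=z_{2j}-\tfrac12p(z_{2j+1}),\quad0\le j<\nu .
\end{equation}

\medskip
\noindent{\bf Method (REG).}

{\em Initialization:} Set $C=\{x^0\}$, $z_0=x^0$ and $l_0=1$.

{\em Step 1:} For $l=l_0,\dots,2\nu$ in turn, compute $w_l$ from (\ref{eq:w})
and set $z_l=\pi_C(w_l)$.

{\em Step 2:} Choose $j<\nu$ minimizing $\|z_{2j}-z_{2j+1}\|$ and set
$x=z_{2j+1}$. Make an inquiry at $x$ and find a minimizer $y$ of
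$\ip{p(x)}{\cdot}$ over $D(x)$. If $\ip{p(x)}{x-y}\le\varepsilon$, output $x$
and stop.

{\em Step 3:} Let $l_0$ be the least $l$ with $\ip{w_l-z_l}{y-z_l}>\delta$.
Replace $C$ with $\conv(C\cup\{y\})$ and go to Step 1.
\medskip

\begin{theorem}\label{thm:3}
Suppose that {\bf (A1)}, {\bf (A2)} and {\bf (B)} hold and $p$ is
pseudo-monotone on $\tilde D$. Then method (REG) is well defined and finds an
$\varepsilon$-equilibrium after at most
$\exp(O(\varepsilon^{-2}\ln(2/\varepsilon)))$ inquiries.
\end{theorem}
{\bf Proof.} By (\ref{eq:proj}) and the choice of $l_0$, after each execution
of Step 1 we have $z_l\in C$ and
\begin{equation}\label{eq:inv}
\ip{w_l-z_l}{v-z_l}\le\delta\quad\forall v\in C,\quad l=1,\dots,2\nu .
\end{equation}
By Proposition \ref{pro:1}(a) and pseudo-monotonicity, some $x^*\in C$ satisfies
$\ip{p(v)}{x^*-v}\le0$ for all $v\in C$. For any $j<\nu$ write $z=z_{2j}$,
$\bar z=z_{2j+1}$ and $z^+=z_{2j+2}$. Add (\ref{eq:inv}) for $l=2j+2$ and
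$v=x^*$, (\ref{eq:inv}) for $l=2j+1$ and $v=z^+$, and the inequality
$\frac12\ip{p(\bar z)}{x^*-\bar z}\le0$. This gives
$$
\ip{z-z^+}{x^*-z^+}+\ip{z-\bar z}{z^+-\bar z}
+\tfrac12\ip{p(\bar z)-p(z)}{z^+-\bar z}\le2\delta .
$$
Express the first two products through squared norms. By {\bf (B)},
$|\ip{p(\bar z)-p(z)}{z^+-\bar z}|\le\frac14\|z-\bar z\|^2+\|z^+-\bar z\|^2$,
so that
$$
\|z^+-x^*\|^2\le\|z-x^*\|^2-\tfrac34\|z-\bar z\|^2+4\delta .
$$
Summation over $j$ shows that the minimal distance $\rho$ found at Step 2
satisfies $\rho^2\le\frac43(1/\nu+4\delta)<\varepsilon^2/16$. If the process
does not stop, then for the chosen $j$
$$
\ip{w_{2j+1}-x}{y-x}=\ip{z_{2j}-x}{y-x}+\tfrac12\ip{p(z_{2j})}{x-y}
>\frac{\varepsilon-3\rho}2>\frac\varepsilon8>\delta .
$$
Hence the index $l_0$ at Step 3 exists.

Now consider the integers $b_l=\lfloor\|z_l-w_l\|^2/\delta^2\rfloor$. They lie
between $0$ and $1/(4\delta^2)$, because $\dist(w_l,C)\le1/2$ when $z_l$ is
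computed. A revision leaves $b_1,\dots,b_{l_0-1}$ and $w_{l_0}$ unchanged, and
by (\ref{eq:desc}) it reduces $b_{l_0}$ by at least one. The vector
$(b_1,\dots,b_{2\nu})$ therefore decreases lexicographically, and there are at
most $(1+10^4\varepsilon^{-4})^{2\nu}$ inquiries. \QED

Some structural condition on the prices is necessary for a bound that is
independent of the dimension.

\begin{proposition}\label{pro:10}
There exists $\varepsilon>0$ with the following property. For each $T$, some
market satisfying {\bf (A1)}, {\bf (A2)} and {\bf (B)}, with $D$ l.s.c., forces
every feasible process to make at least $T$ inquiries before it outputs an
$\varepsilon$-equilibrium.
\end{proposition}
{\bf Proof.} Take $g$ from Proposition \ref{pro:4} and let
$\sigma=\inf\|z-g(z)\|$. By compactness, we can choose polytopes
$\{0\}=K_0\subseteq K_1\subseteq\dots\subseteq K_T\subset B$ such that every
point of $g(K_j)$ is within distance $\sigma^2/4$ of $K_{j+1}$. Let $V$ be the
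linear span of $K_T$. For $z\in V$ set $f(z)=\pi_V(b-g(b))$, where
$b=\pi_B(z)$. Put $E(z)=K_{\min\{j+1,T\}}$, where $j$ is the least index with
$z\in K_j$. This mapping is l.s.c. The market $\mathcal M(K_T,E,f)$ satisfies
the assumptions with $R$ and $G$ independent of $T$.

For $z\in K_{T-1}$, choose $w\in E(z)$ within distance $\sigma^2/4$ of $g(z)$.
Then $\ip{f(z)}{z-w}=\ip{z-g(z)}{z-w}\ge\sigma^2/2$. Since the Lipschitz
constant of $f$ is independent of $T$, there is a fixed $\varepsilon>0$ for
which $K_{T-1}$ contains no $\varepsilon$-equilibrium. Starting from $0$, the
truncation argument of Theorem \ref{thm:2}(ii) shows that the point named after
$l$ inquiries lies in $K_l$. \QED

\section{Relationships with earlier results}\label{sc:8}

The information scheme comes from \cite{Kon20}, where convergence is proved for
integrable prices and no complexity bound is given. For Lipschitz prices,
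feasible processes and unrestricted dimension, the worst-case number of
inquiries is now as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Prices & Inquiries\\
\hline
integrable & $O(\varepsilon^{-2})$\\
monotone & $\exp(\Theta(1/\varepsilon))$\\
pseudo-monotone & between $\exp(\Omega(1/\varepsilon))$ and
$\exp(O(\varepsilon^{-2}\ln(2/\varepsilon)))$\\
arbitrary & unbounded\\
\hline
\end{tabular}
\end{center}

Conditional gradient methods for monotone VIs \cite{BMG25,CJN15,Hou26} minimize
linear functions over the whole feasible set, and polynomial bounds are
available in that setting. The methods studied in \cite{YJSY26} use local
linearizations of convex constraints, which give outer approximations of the
feasible set. An inquiry in our model gives only an inner approximation, so it
cannot certify that no better transaction exists elsewhere. The QVI methods of
\cite{FKS14,JSS26,NS11} work under other assumptions on the moving sets. They do
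not require $x\in D(x)$ at every feasible state, which is essential here.

Solving a VI over the hull of the points generated so far is the idea of
simplicial decomposition \cite{LH84}. The closest complexity results known to us
concern learning with weak oracles. Assos et al. \cite{AADDF23} give exponential
upper bounds for games with best-response oracles, and Kozachinskiy and Steifer
\cite{KS24} give exponential upper and lower bounds for online learning with a
consistent oracle. These bounds are stated in terms of combinatorial dimensions
and do not address QVIs with general monotone mappings.

Several tools in our proofs are known. The mapping $S\circ(2\pi_C-I)$ is the
Peaceman--Rachford operator \cite{LM79}. The accumulation of regularizing terms
with growing weights in (\ref{eq:aux}) follows the recursive regularization of
Allen-Zhu \cite{All18}. The logarithm behind Proposition \ref{pro:6} is that of
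triangular truncation \cite{KP70}, which Feischl \cite{Fei22} applied to
Galerkin solutions on nested subspaces; see \cite{FN26} for the nonlinear
Galerkin problem. It is also known that an order on $T$ points can be
represented by inner products with margin of order $1/\ln T$ \cite{FSSS03}, and
the binary construction of $u_t,v_t$ is a standard way to do this.

\section{Conclusions}\label{sc:9}

Every monotone market in Konnov's model can be brought to an
$\varepsilon$-equilibrium on local information, with a number of inquiries that
does not depend on the numbers of agents and commodities. The optimal number is
$\exp(\Theta(1/\varepsilon))$, and linear prices already attain the worst case.

We have counted only inquiries, treating the auxiliary problems on known
polytopes as solved exactly, and we have not optimized the constants. The
correct exponent for pseudo-monotone prices remains open. So does the question
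of whether $\exp(\Omega(n^{1/3}))$ can be replaced with $\exp(\Omega(n))$ at an
accuracy polynomial in $1/n$.

\end{document}
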